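# The Informativeness of a Sender Grows as an Integer Power of the Block Length, or Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signalling game of Deori and Kulkarni, a sender commits to a deterministic signalling rule and a receiver tries to recover as many source values as possible. The sender's *informativeness* is the least number recovered in any Stackelberg equilibrium. We consider blocks of $n$ symbols from a finite alphabet, with additive utility, and ask how much a sender reveals when its informativeness has exponential rate zero. We show that the informativeness is then $\Theta(n^d)$ for an integer $d$. Unless full pooling is possible, $d=\max\{1,r\}$, where $r$ is the dimension over $\mathbb Q$ spanned by the sender's gains on cycles of total gain zero. When $d=1$ we also find the exact leading constant, and show that announcing a checksum is asymptotically optimal.

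## 1. Introduction

An informed party often reports on many items in one message. A loss from being misunderstood on one item can then be offset by a gain on another. A sender who must disclose a single item completely may therefore be able to conceal almost everything about a long list.

Deori and Kulkarni [1] measure unavoidable disclosure by *informativeness*, and they propose long blocks as a direction for further study. The usual quantity to examine for long blocks is the exponential growth rate. However, that rate is zero for a whole open set of utility functions, although these senders have no pooling equilibrium at any block length. We ask: *how much does a sender of rate zero reveal?*

### 1.1 Main findings

We work with a finite alphabet, additive utilities and deterministic strategies. Let $u(a,b)$ be the sender's gain, relative to correct recovery, when the symbol $a$ is recovered as $b$. The rate is zero exactly when no cycle of symbols has negative total gain.

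Our first result determines the order of growth for every such sender. If no gain is negative, the informativeness is one. Otherwise it is $\Theta(n^{\max\{1,r\}})$, where $r$ is the rational rank of the gains that lie on zero cycles. Growth such as $\sqrt n$, $n\log n$ or $n^{3/2}$ never occurs. For rational utilities, the only possibilities are constant, linear and exponential growth.

Our second result gives the exact asymptotics in the linear regime. The sender assigns a score to each symbol and announces the total score, rounded down and reduced modulo an integer. We prove that no equilibrium improves on these strategies in the leading constant. For one family on three symbols, the constant is the least denominator of a fraction in a given interval.

The main difficulty lies in the lower bounds. Informativeness is a clique cover number, and the usual bound by the independence number can have the wrong order (Example 5.1).

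### 1.2 Related work

The one-shot game is solved in [1]. A one-shot Bayesian variant with randomized strategies is treated in [2]. Vora and Kulkarni [3] study long blocks with the receiver as leader and bound the exponential rate of recovery. The benefit of linking many decisions is the subject of Jackson and Sonnenschein [4].

The closest combinatorial work is that of Simonyi and Tóth [5] on colouring powers of digraphs. They obtain a polynomial upper bound for acyclic digraphs by counting types. They also obtain the growth factor $k/(k-1)$ for a directed $k$-cycle, using the Sperner capacity bounds of [6, 7]. Our exponential case is a direct adaptation of that argument. Our contribution is the sharp analysis at rate zero, which to our knowledge has not been considered.

We borrow several other ideas. Potentials for utilities without negative cycles go back to Rochet [8], and colouring by a potential modulo an integer goes back to Minty [9]. Section 4 combines Lubell's chain argument [10] with the blowing-up method [11].

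Hązła, Holenstein and Mossel [12] count pairs with difference in $\{0,1\}^n$ inside dense sets, with triple-exponential dependence on the density. Section 5 needs pairs with additional properties inside polynomially sparse sets. It follows [12] in first passing to a set whose density resists further restrictions. It then pairs Russo's formula with Friedgut's theorem, as in [13].

Section 2 formulates the problem and Section 3 classifies the growth. Section 4 treats the linear regime, Section 5 proves the lower bound for higher rank, and Section 6 concludes.

## 2. Problem formulation and background

### 2.1 Problem formulation

Let $\mathcal X$ be an alphabet of size $q$. The sender's utility is $\mathscr U(\hat x,x)\in\mathbb R$ when $x$ is recovered as $\hat x$. We play the game of [1] on $\mathcal X^n$, with utility $\sum_i\mathscr U(\hat x_i,x_i)$.

The sender commits to a map from $\mathcal X^n$ to $\mathcal X^n$. The receiver chooses a decoder that correctly recovers as many sequences as possible. A sender's map is a *Stackelberg equilibrium* (S.E.) strategy if, for every source sequence, it maximizes the sender's worst utility over the receiver's best responses.

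**Definition 2.1** (Block informativeness). $\mathcal I_n$ is the least number of sequences recovered in any S.E. of this game.

Define the *gain* by
$$u(a,b)=\mathscr U(b,a)-\mathscr U(a,a).$$
For words $x,y$ of equal length, put $u(x,y)=\sum_i u(x_i,y_i)$. We call $(x,y)$ an *objection* if $u(x,y)<0$. Write $\tau(x)\in\mathbb Z^{\mathcal X}$ for the vector of symbol counts of $x$.

A *cycle* is a cyclic list of $k\ge2$ distinct symbols. Its gain is the sum of $u$ over its $k$ arcs.

**Definition 2.2** (Rank). Suppose that no cycle has negative gain. An arc $(a,b)$ is *tight* if it lies on a cycle of gain zero. The *rank* $r$ is the dimension of the $\mathbb Q$-span of the gains of the tight arcs.

For points $y,z$ in a product of cyclic groups, write $y\to z$ if $z_i\in\{y_i,y_i+1\}$ for every $i$. Density always refers to the uniform measure. Implied constants may depend on $\mathscr U$.

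### 2.2 Prior results

The *strong sender graph* $G_F^n$ joins two sequences when neither ordering of them is an objection. Its cliques are the subsets of $\mathcal X^n$ that contain no objection. Applying [1] to the alphabet $\mathcal X^n$ gives the following.

**Theorem 2.3** (Deori and Kulkarni [1]). *A sender's map is an S.E. strategy if and only if its nonempty fibres are cliques of $G_F^n$. Moreover, $\mathcal I_n$ is the least number of cliques that partition $\mathcal X^n$.*

We also use three facts about independent random variables $s_1,\dots,s_L$. For an event $H$, let
$$\operatorname{Inf}(H)=\sum_i\mathbb E\operatorname{Var}\big(1_H\mid (s_j)_{j\ne i}\big).$$

- *Poincaré inequality* [15, Ch. 8]: $\mathbb P(H)(1-\mathbb P(H))\le\operatorname{Inf}(H)$.
- *Friedgut's theorem* [14], [15, §10.3]: suppose the $s_i$ are identically distributed on a finite set, every atom has probability at least $\lambda>0$, and $\operatorname{Inf}(H)\le K$. For every $\varepsilon>0$ there is an event $J$, depending on at most $d(\lambda,K,\varepsilon)$ coordinates, with $\mathbb P(H\triangle J)\le\varepsilon$.
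- *Bounded differences* [16]: if changing one coordinate changes a function by at most $b$, then each tail at distance $\xi$ from its mean has probability at most $\exp(-2\xi^2/(Lb^2))$.

## 3. Growth of the informativeness

We first construct a potential whose values span as small a rational space as we need.

**Lemma 3.1** (Potential). *Suppose that no cycle has negative gain. There is a function $g:\mathcal X\to\mathbb R$, with values in a $\mathbb Q$-space of dimension $\max\{1,r\}$, such that*
$$u(a,b)\ge g(b)-g(a)\qquad\text{for all }a,b. \tag{1}$$
*Every solution of (1) gives equality on the tight arcs.*

*Proof.* Summing (1) around a zero cycle proves the last claim.

Let $D(a,b)$ be the least gain of a walk from $a$ to $b$. It is attained on a simple path, and $D(a,a)=0$. Each function $D(c,\cdot)$ satisfies (1). If $a\ne b$ and $(a,b)$ is not tight, then $u(a,b)+D(b,a)>0$, so $D(b,\cdot)$ satisfies (1) strictly at $(a,b)$. The average $g^0$ of these $q$ functions therefore satisfies (1) strictly on all such arcs.

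Let $\Lambda$ be the $\mathbb Q$-span of the tight gains, or $\mathbb Q$ if $r=0$. On each connected component of the graph of tight arcs, the differences of $g^0$ lie in $\Lambda$. Since $\Lambda$ is dense in $\mathbb R$, we can add a small constant on each component to put all values in $\Lambda$. The inequalities between components are strict, so they are preserved. ∎

Throughout, write $G(x)=\sum_i g(x_i)$.

**Theorem 3.2** (Classification of growth). *Exactly one of the following cases applies.*

1. *No gain is negative. Then $\mathcal I_n=1$ for all $n$.*
2. *Some gain is negative, but no cycle has negative gain. Then $\mathcal I_n=\Theta(n^{\max\{1,r\}})$.*
3. *Some cycle, of length $k$ say, has negative gain. Then $\mathcal I_n\ge (n+1)^{-k}\big(k/(k-1)\big)^n$.*

*Proof of 1.* The whole of $\mathcal X^n$ is a clique.

*Proof of 2.* By (1), every level set of $G$ is a clique. The values of $g$ generate a free abelian group of rank at most $\max\{1,r\}$. Hence $G$ takes $O(n^{\max\{1,r\}})$ values, which gives the upper bound.

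If $u(a,b)<0$, no two of the words $a^{n-j}b^j$, $0\le j\le n$, share a clique. Thus $\mathcal I_n\ge n+1$. The remaining bound $\mathcal I_n=\Omega(n^r)$ is Proposition 5.5.

*Proof of 3.* Identify the cycle with $\mathbb Z_k$. Suppose $y\to z$ in $\mathbb Z_k^n$, with $y\ne z$ and $\tau(y)=\tau(z)$. Then every arc of the cycle is used the same positive number of times, so $(y,z)$ is an objection.

Let $\Pi$ be the $k\times k$ cyclic shift matrix. The matrix $(I-\Pi)^{\otimes n}$ has unit diagonal and rank $(k-1)^n$, and its $(y,z)$ entry vanishes unless $y\to z$. The members of a clique that lie in $\mathbb Z_k^n$ and have a given count vector therefore index an identity submatrix. So a clique contains at most $(n+1)^k(k-1)^n$ of these $k^n$ words. ∎

Tight gains are differences of $g$, so $r\le q-1$. Every degree from $1$ to $q-1$ occurs: take $u(a,b)=g(b)-g(a)$ for a suitable $g$. Degrees above one require zero cycles and irrational gain ratios. By contrast, linear growth holds on the open set of utilities that have a negative gain and only positive cycles.

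**Comparison with the receiver as leader.** In case 2 we have $u(x,y)+u(y,x)\ge0$ for all $x,y$. The weak sender graph of [1, 3] is then complete. A leading receiver recovers as many sequences as the independence number of that graph [3], so it recovers exactly one. Theorem 3.2 thus gives the factor by which the receiver benefits from following, although both exponential rates are zero.

## 4. The exact constant in the linear regime

For a *score* $f\in\mathbb R^{\mathcal X}$, write $F(x)=\sum_i f(x_i)$.

**Definition 4.1** (Checksum constant). A score is *admissible* if $F(x)-F(y)\ge1$ for every objection $(x,y)$ of every length. Its *width* is
$$W(f)=\max\Big\{\sum_{a,b}Q(a,b)\big(f(a)-f(b)\big):\ \langle Q,u\rangle\le0\Big\},$$
where $Q$ ranges over probability distributions on $\mathcal X^2$. Let $c(\mathscr U)$ be the infimum of the widths of admissible scores.

**Theorem 4.2** (Checksums are asymptotically optimal). *Suppose that some gain is negative, no cycle has negative gain, and $r\le1$. Then $1\le c(\mathscr U)<\infty$ and*
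$$\lim_{n\to\infty}\frac{\mathcal I_n}{n}=c(\mathscr U).$$

*Proof.* A positive multiple of the potential in Lemma 3.1 is integer valued, and is therefore admissible by (1). An objection of length one shows that every admissible score has width at least one.

If $f$ is admissible, every objection of length $n$ satisfies $1\le F(x)-F(y)\le nW(f)$. Hence the fibres of
$$x\longmapsto\lfloor F(x)\rfloor \bmod \big(\lceil nW(f)\rceil+1\big)$$
are cliques. This proves the upper bound. The lower bound takes four steps.

*Step 1: duality.* Let $\partial Q$ be the first marginal of $Q$ minus the second. Put
$$\mathcal V=\{\tau(x)-\tau(y):u(x,y)<0\},\qquad \mathcal K=\{\partial Q:\langle Q,u\rangle<0\}.$$
Then $\mathcal K$ is convex and nonempty, and $W(f)=\sup_{\mathcal K}\langle f,\cdot\rangle\ge0$.

Fix $0<c'<c(\mathscr U)$. We claim that $c'\operatorname{conv}\mathcal V$ meets $\mathcal K$. Otherwise proper separation of disjoint convex sets [17, Theorem 11.3] gives an $f$ with
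$$W(f)\le c'\inf_{\mathcal V}\langle f,\cdot\rangle,$$
such that $\langle f,\cdot\rangle$ is not constant on the union of the two sets.

If $W(f)>0$, then $c'f/W(f)$ is admissible and has width $c'$, a contradiction. If $W(f)=0$, then $\langle f,\cdot\rangle$ vanishes on $\mathcal V$, since each point of $\mathcal V$ is a positive multiple of a point of $\mathcal K$. Rational distributions $Q$ give a dense subset of $\mathcal K$ consisting of multiples of points of $\mathcal V$. So the functional also vanishes on $\mathcal K$, again a contradiction.

We obtain a distribution $Q$ with $\langle Q,u\rangle<0$, finitely many objections $(x^j,y^j)$, and convex weights $\omega_j$, such that
$$\partial Q=c'\sum_j\omega_j\Delta_j,\qquad \Delta_j=\tau(x^j)-\tau(y^j).$$
Mix $Q$ with a small amount of the uniform distribution on the diagonal. At the cost of decreasing $c'$ arbitrarily little, we may then assume that its marginals $P,P'$ have full support.

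*Step 2: a path of count vectors.* Choose indices $j(1),j(2),\dots$ so that each $j$ occurs $\omega_jt+O(1)$ times among the first $t$. Take a count vector $\tau_0=nP+O(1)$ of total $n$, and set $\tau_t=\tau_{t-1}-\Delta_{j(t)}$ for $1\le t\le c'n$. With $\sigma_t=t/(c'n)$,
$$\tau_t=n\big((1-\sigma_t)P+\sigma_tP'\big)+O(1). \tag{2}$$
In particular, all entries of $\tau_t$ are $\Omega(n)$. For a clique $A$, let $\mu_t(A)$ be the fraction of the words with count vector $\tau_t$ that belong to $A$.

*Step 3: nearby indices.* Consider at most $n^{2/3}+1$ consecutive indices, and start with a word having the first of their count vectors. To pass from index $t-1$ to $t$, select previously unused positions that spell $x^{j(t)}$ and overwrite them with $y^{j(t)}$. Only $O(n^{2/3})$ positions are needed, so this is possible for large $n$.

Gains on disjoint positions add. Each of the resulting words therefore forms an objection with every later one. This remains true after a common uniformly random permutation of the positions, so at most one permuted word lies in $A$. Taking expectations, the sum of $\mu_t(A)$ over these indices is at most one.

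*Step 4: distant indices.* Suppose that $t'-t\ge n^{2/3}$ and $\mu_t(A),\mu_{t'}(A)\ge n^{-2}$. Draw $n$ independent pairs $(X_i,Y_i)$ from
$$(1-\sigma_{t'})\operatorname{diag}P+(\sigma_{t'}-\sigma_t)Q+\sigma_t\operatorname{diag}P'.$$
By (2) and Stirling's formula, each of the events $\tau(X)=\tau_t$ and $\tau(Y)=\tau_{t'}$ has probability at least $n^{-O(1)}$. The same is then true of $X\in A$ and of $Y\in A$.

By bounded differences, the expected Hamming distances from $X$ and $Y$ to $A$ are $O(\sqrt{n\log n})$. With probability tending to one, both distances are at most $n^{3/5}$, and $u(X,Y)$ is within $n^{3/5}$ of its mean $(t'-t)\langle Q,u\rangle/c'$. Hence there are $x,y\in A$ with
$$u(x,y)\le-\Omega(n^{2/3})+O(n^{3/5})<0.$$
This is impossible in a clique.

Thus the indices with $\mu_t(A)\ge n^{-2}$ lie in a single window of Step 3, and $\sum_t\mu_t(A)\le1+O(1/n)$. Summing over an optimal clique partition gives $c'n\le(1+O(1/n))\mathcal I_n$. Finally let $c'$ tend to $c(\mathscr U)$. ∎

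**Example 4.3** (Least denominators). Let $\mathcal X=\{0,1,2\}$, $g_\theta=(0,\theta,1)$ and $0<\lambda\le\lambda'<1$. Put
$$u(a,b)=\max_{\theta\in[\lambda,\lambda']}\big(g_\theta(b)-g_\theta(a)\big).$$
No cycle has negative gain. If $\lambda=\lambda'$ is irrational, then $r=2$ and $\mathcal I_n=\Theta(n^2)$. Otherwise $r=1$. Let $p/d$ be the fraction of least denominator in $[\lambda,\lambda']$. We claim that
$$\mathcal I_n\sim dn.$$

The score $(0,p,d)$ is admissible and has width $d$. Conversely, the Farey parents of $p/d$ satisfy
$$p_1/d_1<\lambda\le\lambda'<p_2/d_2,\qquad d_1+d_2=d,\qquad p_2d_1-p_1d_2=1.$$
The pairs $(1^{d_1}0^{p_1},\,0^{d_1}2^{p_1})$ and $(0^{d_2}2^{p_2},\,1^{d_2}0^{p_2})$ are objections. An admissible score normalized by $f(0)=0$ therefore satisfies
$$d_1f(1)-p_1f(2)\ge1,\qquad p_2f(2)-d_2f(1)\ge1.$$
Eliminating $f(1)$ gives $f(2)\ge d$. Since $u(2,0)<0$, we have $W(f)\ge f(2)$. So the leading constant is unbounded even on three symbols.

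## 5. The lower bound for higher rank

The following example shows why it is not enough to exhibit sequences that pairwise cannot be pooled.

**Example 5.1** (A polynomial duality gap). Give the arcs of the cycle $\mathbb Z_3$ the gains $1$, $\sqrt2$ and $-1-\sqrt2$. Give each reverse arc the gain $10$. Then $r=2$, so Theorem 3.2 asserts that $\mathcal I_n=\Theta(n^2)$. However, the independence number of $G_F^n$ is $O(n^{3/2})$.

To see this, list in decreasing order of $G$ those members of an independent set whose $G$-values lie in a given unit interval. Reverse arcs have slack greater than one in (1), so $y\to z$ whenever $y$ precedes $z$. Each position therefore changes at most once along the list, and the successive Hamming distances $d_i$ have sum at most $n$.

The $i$th drop in $G$ is a nonzero number $a+b\sqrt2$ with integers $|a|,|b|\le d_i$. Since $|a^2-2b^2|\ge1$, it is at least $1/(3d_i)$. Thus $\sum_i1/d_i\le3$, and the list has $O(\sqrt n)$ members by Cauchy–Schwarz. The range of $G$ is covered by $O(n)$ unit intervals.

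### 5.1 Recurrence in sparse sets

Call a real function $v$ on a set $B$ *monotone* if $v(y)\le v(z)$ whenever $y,z\in B$ and $y\to z$. In the next three lemmas, $k\ge2$ and $C\ge1$ are fixed, and $m$ is sufficiently large in terms of $k$ and $C$.

**Lemma 5.2** (Advancing a whole group). *Partition the coordinates of $\mathbb Z_k^{m^2}$ into $m$ groups of size $m$. Let $B\subseteq\mathbb Z_k^{m^2}$ have density at least $m^{-C}$, and let $v$ be monotone on $B$. Then there are $y\to z$ in $B$ such that $v(y)=v(z)$ and $z_i=y_i+1$ throughout some group.*

*Proof.* All $o(1)$ terms refer to $m\to\infty$ and are uniform in the sets and functions involved.

*Step 1: a restriction.* Consider all ways of fixing the coordinates in some of the groups, leaving $w\ge1$ groups free. Choose one that maximizes $w^{2C}\delta$, where $\delta$ is the density of the restricted set. Replace $B$ by this restriction.

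Since $w^{2C}\delta\ge m^C$, we have $w\ge\sqrt m$ and $\delta\ge w^{-2C}$. By maximality, fixing any $j<w$ further groups leaves density at most
$$\delta\,(1-j/w)^{-2C}. \tag{3}$$

*Step 2: random rectangles.* Independently in each coordinate, choose $\eta$ uniformly in $\mathbb Z_k$ and $\zeta$ uniformly in $\{\eta,\eta+1\}$. Form a state and two sets as follows.

| State | Probability | Left set | Right set |
|---|---|---|---|
| $(\eta,\zeta)$ | $1-t$ | $\{\eta\}$ | $\{\zeta\}$ |
| $(\eta,*)$ | $t/2$ | $\{\eta\}$ | $\{\eta,\eta+1\}$ |
| $(*,\zeta)$ | $t/2$ | $\{\zeta-1,\zeta\}$ | $\{\zeta\}$ |

Let $s$ be the vector of states, and let $Y(s)$ and $Z(s)$ be the products of the left and right sets. Then $y\to z$ for all $y\in Y(s)$ and $z\in Z(s)$. For $t\in[1/4,3/4]$, each of the $4k$ states has probability at least $1/(8k)$.

Let $H$ be the event that $Y(s)$ meets a given set. Erasing an entry of a state cannot destroy $H$. The $4k$ pairs consisting of an unerased state and one of its two erasures connect all the states.

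Coordinate $i$ contributes to $\frac{d}{dt}\mathbb P_t(H)$ the expected average increase of $1_H$ over these pairs. Given the other coordinates, this average is nonnegative, and it is at least $1/(4k)$ whenever $1_H$ depends on $s_i$. An indicator has variance at most $1/4$, so
$$\operatorname{Inf}_t(H)\le k\,\frac{d}{dt}\mathbb P_t(H). \tag{4}$$

*Step 3: rectangles meet large subsets of $B$.* Let $E$ be a subset either of $B$ or of a slice of $B$ obtained by fixing one group. Suppose that $E$ has density $\gamma\delta$ in the corresponding cube, and draw $s$ on the coordinates of that cube. We claim that for $t\in[1/2,3/4]$,
$$\mathbb P_t(Y(s)\cap E\ne\emptyset)\ge\gamma-o(1),\qquad \mathbb P_t(Z(s)\cap E\ne\emptyset)\ge\gamma-o(1). \tag{5}$$

By symmetry it suffices to treat the first event, $H$. Its probability is nondecreasing in $t$, so we may prove the bound at any one $t\in[1/4,1/2]$. By the mean value theorem and (4), choose such a $t$ with $\operatorname{Inf}_t(H)\le4k$.

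Put $\varphi=1_E/\delta$ and $\psi(s)=\mathbb E[\varphi(\eta)\mid s]$, where $\eta$ now denotes the whole vector. Then $\mathbb E\psi=\gamma$, and $\psi$ vanishes outside $H$. For a set $S$ of groups, let $\varphi_S$ be the conditional expectation of $\varphi$ given those groups.

Consider a character $\chi$ of $\mathbb Z_k$ in a single coordinate. Its conditional expectation given the state is $\chi(\eta)$ if $\eta$ is shown, and $\chi(\zeta)(1+\overline{\chi(1)})/2$ otherwise. These functions are orthogonal for distinct characters. For nontrivial $\chi$, the squared norm is at most
$$\rho=1-\tfrac18\sin^2(\pi/k)<1.$$
For a character $\chi$ of the cube, let $\nu(\chi)$ be the number of groups on which it is nontrivial. Then
$$\mathbb E\psi^2\le\sum_\chi\rho^{\nu(\chi)}|\widehat\varphi(\chi)|^2=\mathbb E_S\,\mathbb E\varphi_S^2,$$
where $S$ includes each group independently with probability $\rho$.

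With probability $1-e^{-\Omega(w)}$ we have $|S|+1\le(1+\rho)w/2$, and then (3) gives $\varphi_S\le(2/(1-\rho))^{2C}$. We always have $\varphi_S\le w^{2C}$. Hence $\mathbb E\psi^2\le M$ for a constant $M=M(k,C)$.

Fix $\varepsilon>0$. Friedgut's theorem gives an event $J$ with $\mathbb P_t(H\triangle J)\le\varepsilon$ that depends on a set $S$ of $O_{k,\varepsilon}(1)$ groups. By (3),
$$\mathbb E[\psi1_J]=\mathbb E[\varphi_S(\eta)1_J]\le\mathbb P_t(J)+o(1).$$
Cauchy–Schwarz now gives
$$\gamma=\mathbb E[\psi1_H]\le\mathbb P_t(H)+\varepsilon+\sqrt{M\varepsilon}+o(1).$$
Since $\varepsilon$ is arbitrary, (5) follows.

*Step 4: $v$ is nearly constant.* Fix a real number $\xi$, and let $\gamma$ be the fraction of $B$ on which $v>\xi$. Let $H$ be the event that $Y(s)$ meets $\{v>\xi\}$. By monotonicity of $v$, it is disjoint from the event that $Z(s)$ meets $\{v\le\xi\}$.

Applying (5) to both events gives $\mathbb P_t(H)=\gamma+o(1)$ throughout $[1/2,3/4]$. Its derivative is therefore $o(1)$ somewhere in this interval. By (4) and the Poincaré inequality, $\gamma(1-\gamma)=o(1)$, uniformly in $\xi$. Consequently a single level set $B^*$ of $v$ has density $(1-o(1))\delta$.

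*Step 5: two slices.* Choose a free group, and let $B_p^*$ be the slice of $B^*$ on which this group equals $p\in\mathbb Z_k^m$. By (3), every slice has density at most $(1+o(1))\delta$. Their average density is $(1-o(1))\delta$. Thus all but an $o(1)$ fraction have density at least $2\delta/3$, and we can choose $p$ so that both $B_p^*$ and $B_{p+\mathbf1}^*$ do.

By (5), each of the events that $Y(s)$ meets $B_p^*$ and that $Z(s)$ meets $B_{p+\mathbf1}^*$ has probability at least $2/3-o(1)$. They occur together for some $s$, which supplies $y$ and $z$. ∎

Call coordinate $i$ *frozen* at $z\in B$ if there is no $y\in B$ with $y\to z$, $v(y)=v(z)$ and $y_i=z_i-1$.

**Lemma 5.3** (Few frozen coordinates). *Let $v$ be monotone on $B\subseteq\mathbb Z_k^{m^2}$. The points of $B$ with more than $m^{3/2}$ frozen coordinates have density less than $2m^{-C}$ in $\mathbb Z_k^{m^2}$.*

*Proof.* Suppose not, and partition the coordinates at random into $m$ groups of size $m$. For each such point, the probability that some group contains no frozen coordinate is at most
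$$m(1-m^{-1/2})^m\le\tfrac12.$$
So for some partition, the points with a frozen coordinate in every group have density at least $m^{-C}$. Applying Lemma 5.2 to these points gives a contradiction. ∎

### 5.2 Doubling the density

Let $e_i$ denote the $i$th unit vector.

**Lemma 5.4** (Removing a factor). *Let $\Omega$ be a finite product of finite cyclic groups, and let $v$ be monotone on a set $B\subseteq\mathbb Z_k^{m^2}\times\Omega$ of density $\delta$. Suppose that $v(a,x)\ne v(a+e_i,x)$ whenever $a_i=0$ and both points lie in $B$.*

*Then there are $a,i$ with $a_i=0$, and a monotone function $v'$ on a set $B'\subseteq\Omega$ of density at least*
$$(2-3km^{-1/2})(\delta-3m^{-C}),$$
*such that each value $v'(x)$ equals $v(a,x)$ or $v(a+e_i,x)$.*

*Proof.* Let $B_x=\{z:(z,x)\in B\}$, equipped with the monotone function $v(\cdot,x)$. Given $a,i$ with $a_i=0$, put $a'=a+e_i$ and define
$$B^0=\{x:a\in B_x\},\qquad B^1=\{x:a'\in B_x,\ i\text{ is not frozen at }a'\text{ in }B_x\}.$$

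For $x\in B^1$ there is a witness $y\in B_x$ with $y\to a'$, $y_i=0$ and $v(y,x)=v(a',x)$. It also satisfies $y\to a$. If $x$ were in $B^0$ as well, then
$$v(y,x)\le v(a,x)\le v(a',x)=v(y,x),$$
contrary to the hypothesis. Thus $B^0$ and $B^1$ are disjoint. Let $B'$ be their union, with $v'=v(a,\cdot)$ on $B^0$ and $v'=v(a',\cdot)$ on $B^1$.

For each $x\in B'$, the function $v(\cdot,x)$ takes the value $v'(x)$ at some $z(x)\in\{a,a'\}$. It also takes this value at some $y(x)$ with $y(x)\to a$ and $y(x)\to a'$, namely $a$ or the witness. If $x\to x'$ in $B'$, then $(y(x),x)\to(z(x'),x')$. Hence $v'$ is monotone.

Now choose $i$ uniformly, and $a$ uniformly subject to $a_i=0$. Suppose that $z\in B_x$ has at least $m^2/k-m^{3/2}$ zeros, at least that many ones, and at most $m^{3/2}$ frozen coordinates. Counting the eligible indices $i$ gives
$$\mathbb P(a=z)+\mathbb P(a'=z,\ i\text{ not frozen at }z)\ge(2-3km^{-1/2})\,k^{-m^2}.$$
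By Lemma 5.3 and bounded differences, the other points of $B_x$ have density at most $2m^{-C}+2e^{-2m}\le3m^{-C}$. Summing over $z$ and averaging over $x$ shows that the expected density of $B'$ is at least the stated bound. ∎

We can now complete the proof of Theorem 3.2.

**Proposition 5.5** (Rank lower bound). *If no cycle has negative gain and $r\ge1$, then $\mathcal I_n=\Omega(n^r)$.*

*Proof.* Choose tight arcs whose gains $u_1,\dots,u_r$ are linearly independent over $\mathbb Q$. Identify a zero cycle through the $j$th arc with $\mathbb Z_{k_j}$, in cyclic order, so that this arc is $(0,1)$.

Put $C=4r+4$ and $m_\ell=m_0\lceil2^{\ell/4}\rceil$. Here $m_0\ge9q^2$ is a constant integer large enough for Lemma 5.4 to apply to every $k_j$. Define
$$\Omega=\prod_{\ell=1}^{N}\prod_{j=1}^{r}\mathbb Z_{k_j}^{m_\ell^2}.$$
Write a point of $\Omega$ as a word by repeating each coordinate at level $\ell$ exactly $2^{N-\ell}$ times. The length of this word is
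$$r\sum_{\ell\le N}2^{N-\ell}m_\ell^2\le K2^N,$$
with $K$ independent of $N$. For large $n$, take the largest $N$ with $K2^N\le n$ and pad with a fixed symbol. This embeds $\Omega$ in $\mathcal X^n$, with $2^N=\Theta(n)$.

If $y\to z$ in $\Omega$, every changed position moves along a tight arc, so $u(y,z)=G(z)-G(y)$. Therefore $G$ is monotone on $A\cap\Omega$ for every clique $A$. We show that $A\cap\Omega$ has density $O(n^{-r})$ in $\Omega$.

Number the factors by $h=(\ell-1)r+j$. Changing a coordinate of factor $h$ from $0$ to $1$ changes $G$ by
$$\beta_h=2^{N-\ell}u_j.$$
By rational independence and uniqueness of binary expansions, the $\beta_h$ have distinct subset sums.

Start with $B_{rN}=A\cap\Omega$ and $v_{rN}=G$. Remove the factors in the order $h=rN,\dots,1$ using Lemma 5.4. This produces monotone functions $v_h$ on subsets $B_h$ of the product of the first $h$ factors. We maintain the form
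$$v_h(x)=G_h(x)+\text{constant}+\sum_{h'\in S(x)}\beta_{h'},\qquad S(x)\subseteq\{h+1,\dots,rN\}, \tag{6}$$
where $G_h$ is the contribution of those factors to $G$. Since subset sums are distinct, (6) implies the hypothesis of Lemma 5.4 for factor $h$. The conclusion of that lemma gives (6) for $h-1$.

Let $\delta_h$ be the density of $B_h$, and put $\varepsilon_h=3q/(2\sqrt{m_\ell})\le1/2$. Since $2^hm_\ell^{-C}\le2^{-\ell}$, Lemma 5.4 yields
$$2^h\delta_h\le\frac{2^{h-1}\delta_{h-1}}{1-\varepsilon_h}+3\cdot2^{-\ell}.$$
The sums over $h$ of $\varepsilon_h$ and of $2^{-\ell}$ are bounded independently of $N$, and $\delta_0\le1$. Hence $\delta_{rN}=O(2^{-rN})=O(n^{-r})$, uniformly over cliques $A$. Covering $\Omega$ therefore requires at least a constant times $n^r$ cliques. ∎

## 6. Conclusion

For additive utilities on a finite alphabet and deterministic strategies, a sender of rate zero satisfies $\log\mathcal I_n=d\log n+O(1)$. The integer $d$ can be read off the one-shot utility. When $d=1$, checksum strategies give the exact leading constant.

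For $d\ge2$ we have determined only the order of growth. Whether $\mathcal I_n/n^d$ always converges in that range, and to what value, remains open.
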